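\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One-pass subset selection for $\ell_p$ subspace approximation:\\ optimal size, and memory nearly linear in $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

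\begin{document}
\maketitle

\begin{abstract}
We study subset selection for $\ell_p$ subspace approximation: pick a few input points whose span contains a $k$-dimensional subspace of nearly optimal cost. Deshpande and Pratap~\cite{DP22} select $\tilde O(k^{p+2}/\eps^{p+1})$ points in one pass, with additive error. Later algorithms obtain multiplicative error through strong coresets, which need about $k^{p/2}$ points when $p>2$. We show that $O(k/\eps)$ points give a $(1+\eps)$ approximation for every fixed $p\in[1,\infty)$, and that they can be selected in one pass. This size is optimal, which proves a conjecture of Woodruff and Yasuda~\cite{WY24}. For $p>2$ the selection uses exhaustive search after the pass. We also give a polynomial-time one-pass algorithm that selects $O(k/\eps^{\max\{1,p/2\}})$ points. Its memory exceeds this number only by factors polylogarithmic in $k$ and the precision, so it is nearly linear in $k$ for every $p$. Finally, for $p>2$ every one-pass algorithm must keep $\Omega(\min\{k,1/\eps\}^{p/2})$ points.
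\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Subset selection} replaces a large data set by a few of its own points, from which a good solution for the whole set can be recovered. Unlike singular vectors or random projections, the selected points keep their meaning and their sparsity. When the data arrive as a stream, two costs matter: the number of points selected, and the number stored on the way. We study both for the following problem.

\medskip\noindent\textbf{$\ell_p$ subspace approximation:} The input is a list $\X=\{x_1,\dots,x_n\}$ of nonzero points in $\R^d$, an integer $k\ge1$ and a real $p\in[1,\infty)$. We seek a linear subspace $V$ with $\dim V\le k$ that minimizes
\[
\err_p(\X,V)=\sum_{i=1}^n d(x_i,V)^p,
\]
where $d(\cdot,\cdot)$ is Euclidean distance. We write $V^*$ for a minimizer, $\OPT=\err_p(\X,V^*)$, and $N=\sum_i\norm{x_i}^p$. For $S\subseteq\X$, let
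\[
\err_p(\X,S)=\err_p(\X,\spn S),\qquad
\err_{p,k}(\X,S)=\min_{V\subseteq\spn S,\ \dim V\le k}\err_p(\X,V).
\]
The second quantity is at least the first, and our guarantees are for the second.

A subset is \emph{small} if its size depends on neither $n$ nor $d$. It gives a \emph{multiplicative} approximation if $\err_{p,k}(\X,S)\le(1+\eps)\OPT$, and an \emph{additive} one if the excess over $\OPT$ is a small fraction of $N$. Throughout, $p$ is fixed and
\[
q=\max\{1,p/2\}.
\]
The positive constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $p$ and may change between occurrences. The notation $\tilde O$ hides logarithmic factors. Arithmetic is exact, and memory is counted in vectors of $\R^d$ stored during the pass.

The main theorem of Deshpande and Pratap~\cite{DP22} selects, in one pass, a set $S$ of $\tilde O(k^{p+2}/\gamma^{p+1})$ points with
\begin{equation}\label{eq:DP}
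\big(\E\,\err_p(\X,S)\big)^{1/p}\le\OPT^{1/p}+\gamma N^{1/p}.
\end{equation}
They asked for a multiplicative guarantee, which Woodruff and Yasuda~\cite{WY23} provided. Two questions remained. What is the right subset size? And for $p>2$, can a one-pass algorithm avoid storing $k^{p/2}$ points?

\subsection{Our results}
\begin{enumerate}
\item \emph{Optimal size} (Theorem~\ref{thm:optimal}). For every $p\in[1,\infty)$, some $O(k/\eps)$ input points give a multiplicative $(1+\eps)$ approximation. Woodruff and Yasuda proved an $\Omega(k/\eps)$ lower bound and conjectured that it is tight~\cite[Theorem~5.3 and Question~1.11]{WY24}. Such a subset can be selected in one pass with the memory of a strong coreset. The time is polynomial for $p\le2$; for $p>2$ we use exhaustive search after the pass.

\item \emph{Memory nearly linear in $k$} (Theorem~\ref{thm:main}). For every $p\in[1,\infty)$, a polynomial-time one-pass algorithm outputs $O(k/\eps^q)$ points such that, with probability at least $0.9$,
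\[
\err_{p,k}(\X,S)\le(1+\eps)\OPT+\delta N .
\]
It stores $O\big((k\log^2(2k)+k/\eps^q)\log^q(2k/\delta)\big)$ vectors. The output size does not depend on $\delta$. For integer inputs the additive term can be removed (Corollary~\ref{cor:integer}). The guarantee~\eqref{eq:DP} follows with $\tilde O(k/\gamma^q)$ points (Corollary~\ref{cor:DP}).

\item \emph{A memory lower bound} (Theorem~\ref{thm:lower}). For $p>2$, a one-pass multiplicative algorithm must keep $\Omega(\min\{k,1/\eps\}^{p/2})$ points. Hence the exponents in the memory bound must grow with $p$, although those in the subset size need not.
\end{enumerate}

\noindent\textbf{Organization of the paper:} Section~\ref{sec:related} reviews earlier bounds and the ideas we borrow. Section~\ref{sec:mcmc} presents the sampling algorithm and shows that it reaches constant-factor error with $O(k)$ points. Section~\ref{sec:subspace} proves the $(1+\eps)$ guarantees and the lower bound. Section~\ref{sec:conclusion} lists open questions.

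\section{Related work}\label{sec:related}

\subsection{Sampling-based $\ell_p$ subspace approximation}
For $p=2$, the optimal subset size $\Theta(k/\eps)$ is known~\cite{BDM14,GS12}. For general $p$, Deshpande and Varadarajan~\cite{DV07} select $\tilde O(k^{p+2}/\eps^{p+1})$ points by multi-pass adaptive sampling. Shyamalkumar and Varadarajan~\cite{SV12} prove that subsets of size $O(k^2\eps^{-1}\log(k/\eps))$ exist. Woodruff and Yasuda~\cite{WY24}, who call these subsets \emph{spanning coresets}, obtain $\tilde O(k/\eps^2)$ for $p=1$ and $\tilde O(k/\eps)$ for $1<p<2$. They also show that their reduction to regression coresets cannot give the conjectured bound for $p>2$. To our knowledge, no bound nearly linear in $k$ was known for any $p>2$, even existentially.

As in~\cite{WY24}, we view the problem as a regression on the coordinates of the points in $V^*$. We then add one point at a time and track a potential, in the manner of analyses of greedy column selection for $p=2$~\cite{ABFMRZ16}. For $p=2$, Epperly~\cite{Epp26} recently showed that $O(k/\eps+k\sqrt{\log k})$ steps of adaptive sampling give $\E\,\err_2(\X,S)\le(1+\eps)\OPT$. Our main new ingredient is a potential that works for all $p$ (Lemmas~\ref{lem:potential} and~\ref{lem:step}).

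\subsection{Coreset-based $\ell_p$ subspace approximation}
A \emph{strong coreset} is a rescaled subset that preserves the cost of every subspace of dimension at most $k$ within a factor $1\pm\eps$. It can be maintained in a stream, and it gives a multiplicative subset selection. After~\cite{CMM17,WY23,WY25}, the best size is $\tilde O(k^q/\eps^2)$, due to Lin, Mirrokni and Woodruff~\cite{LMW26}. The factor $k^q$ is necessary for strong coresets, up to logarithms (see~\cite{WY25}). Our size $O(k/\eps)$ is smaller for all parameters. Our polynomial-time size $O(k/\eps^q)$ is smaller whenever $p\le4$ or $k\ge1/\eps$. We do not preserve the cost of every subspace.

Esfandiari \textit{et al.}~\cite{EKMWZ24} use memory nearly linear in $k$ for all $p$. They output a subspace whose $\err_p^{1/p}$ is within a factor $\tilde O(k^{1/2+2/p})$ of optimal. Our pass is close to theirs: both keep rescaled points of large online ridge leverage score. These scores, and the determinant method for bounding their sum, come from~\cite{CMP16,BDMMUWZ20}. Sampling by $(p/2)$-th powers of ridge leverage scores appears in~\cite{WY25}.

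\subsection{Comparison with other MCMC-based sampling results}
We take from~\cite{DP22} the plan of simulating adaptive sampling from proposals stored during the pass. Their proposals mix the uniform distribution with one proportional to $\norm{x_i}^p$, which leads to additive error. Ours dominate the distances to a nearly optimal pivot subset.

Anari \textit{et al.}~\cite{AOR16} prove rapid mixing of an exchange walk for squared-volume sampling. We run a similar walk for $p$-th powers of volumes, but need no mixing bound. We use only that the relative entropy to the stationary distribution barely decreases in a typical step. This is the principle of local stationarity of Liu \textit{et al.}~\cite{LMRRW24}.

\section{MCMC sampling algorithm}\label{sec:mcmc}
\emph{Adaptive sampling} with respect to $S$ picks $x_i$ with probability $d(x_i,\spn S)^p/\err_p(\X,S)$. Our pass stores enough proposals to carry out this sampling afterwards.

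Fix $\eps,\delta\in(0,1)$. For now, suppose that we are given a number $f>0$ with $N\le4f/\delta^2$. Theorem~\ref{thm:main} removes this assumption. Put
\[
U=\OPT+f,\qquad \ell=\ln(6k/\delta^2).
\]
The algorithm does not know $U$. For a positive semidefinite matrix $B$, let $\tail(B)$ be the sum of all but its $2k$ largest eigenvalues. We use a special case of the deterministic row selection theorem of Cohen, Nelson and Woodruff.

\begin{proposition}[{\cite[Section~4]{CNW16}}]\label{prop:cnw}
If $\norm{A}\le1$ and $\norm{A}_F^2\le3k$, one can find in polynomial time a diagonal matrix $D$ with $O(k)$ nonzero entries such that $\norm{A^\top D^2A-A^\top A}\le1/2$.
\end{proposition}

\begin{tcolorbox}[colback=black!5!white,colframe=black!75!black]
\textbf{One-pass proposal sampling algorithm:}

\textbf{Input:} the stream $\X$ and parameters $k,f,M$.\\
\textbf{Output:} a \emph{pivot} subset $\tilde S$, a number $\lambda$, and $M$ proposals.
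\begin{enumerate}
\item Start with an empty list $\mathcal L$, $B=0$ and $\lambda=\lambda_0=(f/k)^{2/p}$.
\item For $i=1,\dots,n$:
\begin{enumerate}
\item Let $\sigma_i=\min\{1,(x_i^\top(B+\lambda I)^{-1}x_i)^{p/2}\}$.
\item With probability $\sigma_i$, append $\tilde x_i=\sigma_i^{-1/p}x_i$ to $\mathcal L$, add $\tilde x_i\tilde x_i^\top$ to $B$, and set $\lambda=\lambda_0+\tail(B)/k$.
\item Independently, overwrite each of $M$ slots by $(x_i,\sigma_i)$ with probability $\sigma_i/\sum_{j\le i}\sigma_j$.
\end{enumerate}
\item Apply Proposition~\ref{prop:cnw} to the matrix with rows $\tilde x^\top(B+\lambda I)^{-1/2}$, $\tilde x\in\mathcal L$. Let $\tilde S$ be the input points of the selected rows. The slots hold the proposals.
\end{enumerate}
\end{tcolorbox}

The matrix $B$ is represented by $\mathcal L$. Using the final value of $\lambda$, define
\[
g_i=(2\lambda)^{p/2}\sigma_i,\qquad G=\sum_ig_i .
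\]
Conditional on the coins of step 2(b), the proposals are independent, and each is $x_i$ with probability $g_i/G$. The next lemma shows that the $g_i$ dominate the distances to the pivot and have a small sum.

\begin{lemma}\label{lem:pass}
We always have $|\tilde S|=O(k)$ and $d(x_i,\spn\tilde S)^p\le g_i$ for all $i$. With probability at least $0.97$ over step 2(b), also $|\mathcal L|\le Ck\ell$ and $G\le\alpha U$, where $\alpha=C\ell^q$.
\end{lemma}
\begin{proof}
Both $B$ and $\lambda$ are nondecreasing during the pass. After every update,
\begin{equation}\label{eq:effdim}
\tr\big(B(B+sI)^{-1}\big)\le2k+\tail(B)/s\le3k\qquad\text{for all }s\ge\lambda .
\end{equation}

\emph{Domination.} By~\eqref{eq:effdim}, Proposition~\ref{prop:cnw} applies in step~3. It gives a positive semidefinite $B'$ with range in $\spn\tilde S$ and $B-B'\preceq\frac12(B+\lambda I)$, that is, $B\preceq2B'+\lambda I$. If $\Pi$ is the orthogonal projection onto $(\spn\tilde S)^\perp$, then $\Pi(B+\lambda I)\Pi\preceq2\lambda I$.

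The final $B$ and $\lambda$ satisfy $x_ix_i^\top\preceq\sigma_i^{2/p}(B+\lambda I)$ for every $i$. If $\sigma_i<1$, this held when $x_i$ arrived. If $\sigma_i=1$, then $x_ix_i^\top$ was added to $B$. Hence $\norm{\Pi x_i}^2\le2\lambda\sigma_i^{2/p}$, as claimed.

\emph{Length of the list.} Let $K=|\mathcal L|$ and consider $\Phi=\ln\det(I+B/\lambda)$, which starts at $0$. An appended vector has $\tilde x^\top(B+\lambda I)^{-1}\tilde x\ge1$ just before it is added. So adding it at fixed $\lambda$ raises $\Phi$ by at least $\ln2$. By eigenvalue interlacing, it raises the trace in~\eqref{eq:effdim} by at most $1$. That trace equals $-\frac{\partial}{\partial\ln s}\ln\det(I+B/s)$, so the ensuing change from $\lambda$ to $\lambda'$ lowers $\Phi$ by at most $(3k+1)\ln(\lambda'/\lambda)$. At the end, $\Phi\le2k\ln(1+\tr B/\lambda_0)+k$ and $\lambda\le\lambda_0+\tr B$. Therefore
\[
K\ln2\le k+(5k+1)\ln(1+\tr B/\lambda_0).
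\]
Let $\tilde N=\sum_{\tilde x\in\mathcal L}\norm{\tilde x}^p$. Then $\E\tilde N=N$ and $\tr B\le K\tilde N^{2/p}$. For $K\ge1$ this gives $K\le Ck\ln K+Ck\ln(2+k\tilde N/f)$. Since $b\ln K\le K/2+b\ln(2b)$ for $b\ge1$, we get $K\le Ck\ln(2k+k\tilde N/f)$. By Jensen's inequality, $\E\sum_i\sigma_i=\E K\le Ck\ell$.

Let $\rho_1\ge\rho_2\ge\cdots$ be the distances from the vectors of $\mathcal L$ to $V^*$. Then $\E\sum_j\rho_j^p=\OPT$. By Markov's inequality, with probability at least $0.97$,
\[
K\le Ck\ell,\qquad\sum_i\sigma_i\le Ck\ell,\qquad\sum_j\rho_j^p\le100\,\OPT .
\]

\emph{The sum $G$.} Assume these three bounds. The subspace spanned by $V^*$ and the $k$ farthest vectors of $\mathcal L$ has dimension at most $2k$, so $\tail(B)\le\sum_{j>k}\rho_j^2$. For $p\ge2$, H\"older's inequality bounds this by $K^{1-2/p}(100\,\OPT)^{2/p}$. For $p<2$, we use $\rho_j^p\le100\,\OPT/k$ for $j>k$ and obtain the bound $k^{1-2/p}(100\,\OPT)^{2/p}$. In both cases $\lambda^{p/2}\le C\ell^{q-1}U/k$, and so $G\le C\ell^qU$.
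\end{proof}

We abort if the list ever exceeds the bound of Lemma~\ref{lem:pass}. For $S\supseteq\tilde S$, a \emph{trial with respect to $S$} takes an unused proposal $x_i$ and accepts it with probability $d(x_i,\spn S)^p/g_i\le1$. Thus
\begin{equation}\label{eq:trial}
\Pr[\text{the trial accepts }x_i]=d(x_i,\spn S)^p/G .
\end{equation}
In particular, an accepted point has exactly the adaptive sampling distribution. With $C_0$ a large constant depending on $p$, set
\begin{gather*}
m=400k,\qquad L=\lceil2\cdot10^4(p+1)m\ln m\rceil,\qquad t=\lceil C_0k/\eps^q\rceil,\\
M_1=\lceil\alpha\ln(100(m+L))\rceil,\qquad M_2=\lceil\alpha t\rceil,\qquad M=(m+L)M_1+M_2 .
\end{gather*}

\begin{tcolorbox}[colback=black!5!white,colframe=black!75!black]
\textbf{One-pass MCMC subset selection algorithm:}

\textbf{Input:} the stream $\X$ and parameters $k,\eps,\delta,f$.\\
\textbf{Output:} a subset $S\subseteq\X$ of $O(k/\eps^q)$ points.
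\begin{enumerate}
\item Run the one-pass proposal sampling algorithm.
\item Let $T=\emptyset$ and pick $\tau$ uniformly from $\{0,\dots,L-1\}$. Perform $m$ insertions. Then repeat $\tau$ times: delete a uniformly random point of $T$ and perform one insertion.

An \emph{insertion} runs trials with respect to $\tilde S\cup T$ until a point is accepted, and adds that point to $T$. If it meets $M_1$ rejections, go directly to step~3.
\item Let $S=\tilde S\cup T$. Run trials with respect to the current $S$, adding each accepted point to $S$. Stop after $M_2$ trials or $t$ acceptances, and output $S$.
\end{enumerate}
\end{tcolorbox}

The analysis of step~2 rests on a fact about dual bases. We write $P_V$ for the orthogonal projection onto $V$.

\begin{lemma}\label{lem:dual}
Let $T$ be linearly independent, and let $d_x=d(x,\spn(T\setminus\{x\}))$ for $x\in T$. For every subspace $V$,
\[
\sum_{x\in T}\frac{d(x,V)}{d_x}\ge|T|-\dim V .
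\]
Moreover, at most $2\dim V$ points of $T$ satisfy $d(x,V)<d_x/2$.
\end{lemma}
\begin{proof}
Let $(x^*)_{x\in T}$ be the basis of $\spn T$ dual to $T$. Then $\norm{x^*}=1/d_x$ and $\sum_xx(x^*)^\top=P_{\spn T}$. Hence
\[
\sum_x\frac{d(x,V)}{d_x}\ge\sum_x\ip{x^*}{(I-P_V)x}=\tr\big((I-P_V)P_{\spn T}\big)\ge|T|-\dim V .
\]
Let $T'$ be the set of points with $d(x,V)<d_x/2$. Project $T'$ and $V$ onto $(\spn(T\setminus T'))^\perp$. This preserves $d_x$ for $x\in T'$ and increases neither $d(x,V)$ nor $\dim V$. The first claim then gives $|T'|/2\ge|T'|-\dim V$.
\end{proof}

We first analyze the walk with no limit on the number of trials.

\begin{lemma}\label{lem:walk}
Let $\Y$ be a point set of rank at least $m$, and let $\dim V\le k$. Obtain $T_0$ from $\emptyset$ by $m$ steps of adaptive sampling. Obtain $S_j$ by deleting a uniformly random point $z_j$ from $T_j$, and $T_{j+1}$ by adding to $S_j$ a point $z_j'$ sampled adaptively with respect to $S_j$. For $\tau$ uniform in $\{0,\dots,L-1\}$,
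\[
\Pr\big[\err_p(\Y,T_\tau)>2^{p+1}\err_p(\Y,V)\big]\le0.02 .
\]
\end{lemma}
\begin{proof}
Let $\vol(T)$ be the volume of the parallelepiped spanned by $T$. Put $Z_j=\sum_{|T|=j}\vol(T)^p$, with $Z_0=1$, and let $\pi(T)=\vol(T)^p/Z_m$ on $m$-subsets of $\Y$. Let $\mu_j$ be the law of $T_j$.

We first compare $\mu_0$ with $\pi$, as in~\cite{DV07}. Let $W$ be any subspace of dimension $j-1$. By Lemma~\ref{lem:dual}, every independent $j$-set $T$ has a point with $d_x\le j\,d(x,W)$. Since $\vol(T)=d_x\vol(T\setminus\{x\})$, summing over $T$ gives $Z_j\le j^p\err_p(\Y,W)Z_{j-1}$. So adaptive sampling produces a given ordering $(v_1,\dots,v_m)$ of an independent set $T$ with probability
\[
\frac{\vol(T)^p}{\prod_{j=1}^m\err_p(\Y,\{v_1,\dots,v_{j-1}\})}\le(m!)^p\pi(T).
\]
Thus $\mu_0\le(m!)^{p+1}\pi$, and the relative entropy satisfies $\KL(\mu_0\|\pi)\le(p+1)m\ln m$.

Let $\bar\pi$ be the law of $(T\setminus\{z\},z)$, where $T\sim\pi$ and $z$ is uniform in $T$. Under $\bar\pi$, the second coordinate given the first has the adaptive sampling distribution. Let $\nu_j$ and $\nu_j'$ be the laws of $(S_j,z_j)$ and $(S_j,z_j')$, and put $D_j=\KL(\nu_j\|\nu_j')$. The chain rule and data processing give
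\[
\KL(\mu_j\|\pi)=\KL(\nu_j\|\bar\pi)=D_j+\KL(\nu_j'\|\bar\pi)\ge D_j+\KL(\mu_{j+1}\|\pi).
\]
Hence $\sum_{j<L}D_j\le(p+1)m\ln m$.

Let $\mathcal A$ be the set of pairs $(S,z)$ with $d(z,V)<d(z,\spn S)/2$. Lemma~\ref{lem:dual} gives $\nu_j(\mathcal A)\le2k/m$. By Pinsker's inequality, $\nu_j'(\mathcal A)\le2k/m+\sqrt{D_j/2}$. On the other hand, the definition of adaptive sampling gives
\[
\Pr[(S_j,z_j')\notin\mathcal A\mid S_j]\le2^p\err_p(\Y,V)/\err_p(\Y,S_j).
\]
Therefore
\[
\Pr\big[\err_p(\Y,S_j)>2^{p+1}\err_p(\Y,V)\big]\le2\nu_j'(\mathcal A)\le4k/m+\sqrt{2D_j}.
\]
By concavity of the square root, the average over $j<L$ is at most $0.01+0.01$. Finally, $T_j\supseteq S_j$.
\end{proof}

\begin{lemma}\label{lem:constant}
Condition on an outcome of the list coins for which the bounds of Lemma~\ref{lem:pass} hold. With probability at least $0.97$, step~2 ends with $\err_p(\X,\tilde S\cup T)\le2^{p+1}U$.
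\end{lemma}
\begin{proof}
Let $\Y$ and $V$ be the projections of $\X$ and $V^*$ onto $(\spn\tilde S)^\perp$. Then $\err_p(\Y,V)\le\OPT$. By~\eqref{eq:trial}, an insertion that starts with error above $U$ meets $M_1$ rejections with probability at most $e^{-M_1/\alpha}$. There are at most $m+L$ insertions. So, except with probability $0.01$, an early exit happens only when the error is at most $U$.

If $\Y$ has rank less than $m$, an early exit is certain. Otherwise, step~2 can be coupled with the walk of Lemma~\ref{lem:walk} so that they agree unless there is an early exit. That walk fails with probability at most $0.02$.
\end{proof}

\section{$\ell_p$ subspace approximation}\label{sec:subspace}
We now go from a span with constant-factor error to a span that contains a $(1+\eps)$-optimal subspace of dimension $k$. Lemma~\ref{lem:potential} bounds the excess error by a potential. Lemmas~\ref{lem:step} and~\ref{lem:rate} show how fast the potential falls. The theorems follow from these.

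First we set up notation. Write $x_i=u_i+r_i$ with $u_i=P_{V^*}x_i$. For $S\subseteq\X$, let $\Pi=I-P_{\spn S}$ and define
\begin{gather*}
y_i=\Pi x_i,\qquad z_i=\Pi u_i,\qquad R_i=\big(\norm{r_i}^2+\norm{z_i}^2\big)^{1/2},\\
H(S)=\sum_iR_i^p,\qquad\Psi(S)=H(S)-\OPT .
\end{gather*}
The potential $\Psi$ is nonnegative and does not increase when $S$ grows. Since $\norm{y_i-z_i}\le\norm{r_i}$,
\begin{equation}\label{eq:compare}
\norm{y_i}\le\sqrt2R_i,\qquad c\,\err_p(\X,S)\le H(S)\le C\big(\err_p(\X,S)+\OPT\big).
\end{equation}
An index with $R_i=0$ has $r_i=y_i=z_i=0$, and we omit such indices from all sums. We also use the elementary inequality
\begin{equation}\label{eq:power}
\tfrac12a^{p/2-1}(a-b)\le a^{p/2}-b^{p/2}\le q\,a^{p/2-1}(a-b)\qquad(0\le b\le a,\ a>0).
\end{equation}
It shows that $Q=\sum_iR_i^{p-2}\norm{z_i}^2$ satisfies $Q/2\le\Psi\le qQ$.

\begin{lemma}\label{lem:potential}
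For every $S\subseteq\X$:
\begin{enumerate}
\item[(a)] $\err_{p,k}(\X,S)\le\OPT+C\Psi(S)$;
\item[(b)] $\sum_iR_i^{p-2}|\ip{z_i}{y_i}|\ge c\Psi(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $d\times d$ matrix $A$, the points $(I-A)u_i$ lie in a subspace of dimension at most $k$. So the convex function
\[
A\mapsto\sum_i\norm{x_i-(I-A)u_i}^p=\sum_i\norm{r_i+Au_i}^p
\]
is minimized at $A=0$. Hence there are subgradients $h_i$ of $\norm{\cdot}^p/p$ at $r_i$ with $\sum_ih_iu_i^\top=0$. In particular,
\begin{equation}\label{eq:firstorder}
\sum_i\ip{h_i}{z_i}=\sum_i\ip{h_i}{\Pi u_i}=0 .
\end{equation}
Here $h_i=\norm{r_i}^{p-2}r_i$ if $r_i\ne0$. If $r_i=0$, then $h_i=0$ for $p>1$ and $\norm{h_i}\le1$ for $p=1$. In all cases $|\ip{h_i}{z_i}|\le R_i^p$. We prove two pointwise inequalities, dropping the index $i$.

(a) We claim that
\[
\norm{r+z}^p\le\norm r^p+p\ip hz+CR^{p-2}\norm z^2 .
\]
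If $\norm z\le\norm r/2$, every point of the segment from $r$ to $r+z$ has norm between $R/3$ and $2R$. The Hessian of $\norm\cdot^p$ has norm $O(R^{p-2})$ there, so Taylor's theorem applies. Otherwise $R\le\sqrt5\norm z$, and every term is $O(R^p)=O(R^{p-2}\norm z^2)$.

The subspace $P_{\spn S}V^*$ lies in $\spn S$ and has dimension at most $k$. It contains $u_i-z_i$, which is at distance $\norm{r_i+z_i}$ from $x_i$. Summing the claim and using~\eqref{eq:firstorder} bounds its error by $\OPT+CQ$.

(b) Since $\Pi z=z$, we have $\ip zy=\ip zx=\norm z^2+\ip zr$. We claim that
\[
cR^{p-2}\norm z^2+\ip hz\le CR^{p-2}|\ip zy| .
\]
If $\norm z\le2\norm r$, then $R/\sqrt5\le\norm r\le R$, and the claim follows from the identity
\[
\norm r^{p-2}\norm z^2+\ip hz=\norm r^{p-2}\ip zy .
\]
If $\norm z>2\norm r$, then $\ip zy\ge\norm z^2/2\ge2R^2/5$, while the left side of the claim is at most $(c+1)R^p$. Now sum over $i$, and use~\eqref{eq:firstorder} and $Q\ge\Psi/q$.
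\end{proof}

The next lemma uses that all the $z_i$ lie in the subspace $\Pi V^*$, of dimension at most $k$. This costs one factor of $k$, whatever the value of $p$.

\begin{lemma}\label{lem:step}
Let $\Psi=\Psi(S)>0$, $H=H(S)$ and $\Delta_j=\Psi(S)-\Psi(S\cup\{x_j\})$. Then
\[
\text{(a)}\quad\max_j\Delta_j\ge\frac{c\Psi^2}{kH},\qquad\qquad
\text{(b)}\quad\sum_j\norm{y_j}^p\Delta_j\ge\frac{c\Psi^{q+1}}{kH^{q-1}} .
\]
\end{lemma}
\begin{proof}
If $y_j\ne0$, adding $x_j$ lowers $R_i^2$ by $\ip{z_i}{y_j}^2/\norm{y_j}^2$. By~\eqref{eq:power}, for every $j$,
\[
\norm{y_j}^2\Delta_j\ge\tfrac12\sum_iR_i^{p-2}\ip{z_i}{y_j}^2 .
\]
Take any weights $a_j\ge0$. The square matrix $A_{ij}=R_i^{p/2-1}a_j\ip{z_i}{y_j}$ has rank at most $k$. So $\sum_i|A_{ii}|\le\norm A_*\le\sqrt k\norm A_F$, where $\norm\cdot_*$ is the nuclear norm. Therefore
\begin{equation}\label{eq:key}
\sum_ja_j^2\norm{y_j}^2\Delta_j\ge\frac12\norm A_F^2\ge\frac1{2k}\Big(\sum_ia_iR_i^{p/2-1}|\ip{z_i}{y_i}|\Big)^2 .
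\end{equation}

For (a), take $a_j=R_j^{p/2-1}$. By Lemma~\ref{lem:potential}(b), the right side of~\eqref{eq:key} is at least $c\Psi^2/k$. By~\eqref{eq:compare}, $\sum_ja_j^2\norm{y_j}^2\le2H$.

For (b), take $a_j=\norm{y_j}^{p/2-1}$ if $y_j\neq0$, and $a_j=0$ otherwise. If $p\le2$, then~\eqref{eq:compare} gives $a_i\ge cR_i^{p/2-1}$ whenever $y_i\ne0$, and Lemma~\ref{lem:potential}(b) finishes the proof.

Let $p>2$ and $\theta>0$. By Cauchy--Schwarz, the indices with $\norm{y_i}<\theta R_i$ contribute at most
\[
\theta\sum_iR_i^{p-1}\norm{z_i}\le\theta\sqrt{HQ}\le\theta\sqrt{2H\Psi}
\]
to the sum in Lemma~\ref{lem:potential}(b). Choose $\theta$ to be a small constant times $\sqrt{\Psi/H}$. Then the other indices contribute at least $c\Psi$, and each has $a_i\ge(\theta R_i)^{p/2-1}$. So the right side of~\eqref{eq:key} is at least $c\,\theta^{p-2}\Psi^2/k$, which gives (b).
\end{proof}

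\begin{lemma}\label{lem:rate}
Suppose that $G\le\alpha U$ and that step~3 starts with $\err_p(\X,S)\le2^{p+1}U$. With probability at least $0.98$, it ends with $\err_{p,k}(\X,S)\le\OPT+\eps U$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:potential}(a), it suffices to reach $\Psi\le\eps'U$, where $\eps'=c\eps$. Consider step~3 with unlimited trials and acceptances, and let $J$ be the number of trials until this happens. By~\eqref{eq:compare} and monotonicity, $H\le CU$ and $\err_p(\X,S)\le CU$ throughout.

The function $\varphi(\Psi)=\big(U/(\Psi+\eps'U)\big)^q$ is convex and decreasing, with values in $(0,(\eps')^{-q}]$. When $\Psi>\eps'U$, we have $|\varphi'(\Psi)|\ge U^q/(2\Psi)^{q+1}$. By~\eqref{eq:trial} and Lemma~\ref{lem:step}(b), a trial made in such a state raises $\varphi$ in conditional expectation by at least
\[
\frac{U^q}{(2\Psi)^{q+1}}\cdot\frac1G\sum_j\norm{y_j}^p\Delta_j\ge\frac{cU}{kG}.
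\]
Summing over the first $\min\{J,s\}$ trials and letting $s\to\infty$ gives
\[
\E J\le\frac{CkG}{U\eps^q}\le\frac{C\alpha k}{\eps^q}.
\]
Each trial accepts with conditional probability at most $CU/G$. So the expected number of acceptances in the first $J$ trials is at most $Ck/\eps^q$. If $C_0$ is large enough, Markov's inequality shows that with probability at least $0.98$ we have $J\le M_2$ and fewer than $t$ acceptances. In that case step~3 performs all $J$ trials.
\end{proof}

Combining these lemmas gives the polynomial-time result.

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty)$, $k\ge1$ and $\eps,\delta\in(0,1)$. There is a one-pass algorithm that outputs $S\subseteq\X$ with $|S|=O(k/\eps^q)$ such that, with probability at least $0.9$,
\[
\err_{p,k}(\X,S)\le(1+\eps)\OPT+\delta\sum_i\norm{x_i}^p .
\]
It stores $O(M)=O\big((k\log^2(2k)+k/\eps^q)\log^q(2k/\delta)\big)$ vectors and runs in time $nd\cdot M^{O(1)}$.
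\end{theorem}
\begin{proof}
Suppose first that $f$ is given. By Lemmas~\ref{lem:pass}, \ref{lem:constant} and~\ref{lem:rate}, the algorithm of Section~\ref{sec:mcmc} has error at most $\OPT+\eps(\OPT+f)$, except with probability $0.03+0.03+0.02$. It outputs at most $|\tilde S|+m+t$ points. It stores the list and the $M$ proposals, and all its linear algebra involves $O(M)$ vectors at a time.

To dispense with $f$, let $b=2/\delta$ and $N_i=\sum_{j\le i}\norm{x_j}^p$. For each integer $a$, run a copy of the pass with $f=b^a$ on the points $x_i$ with $b^a\le N_i<b^{a+2}$. These points are consecutive, and only two copies are active at any time. At the end, complete the copy with $b^{a+1}\le N<b^{a+2}$. This choice of $a$ depends only on the input.

The chosen copy saw a suffix of the stream. The $p$-th powers of the norms in this suffix sum to at most $N<4f/\delta^2$, as required, and its optimum is at most $\OPT$. The points before the suffix cost less than $f$ for any subspace. So the total error is at most $(1+\eps)\OPT+2f$, and $2f\le2N/b=\delta N$.
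\end{proof}

\begin{corollary}\label{cor:integer}
If all coordinates are integers of absolute value at most $\Gamma$, then the guarantee of Theorem~\ref{thm:main} can be replaced by $\err_{p,k}(\X,S)\le(1+\eps)\OPT$. The output size is still $O(k/\eps^q)$, and $\log(2k/\delta)$ becomes $\log(2nd\Gamma/\eps)$ in the memory bound.
\end{corollary}
\begin{proof}
During the pass, also keep a greedily chosen linearly independent set of up to $2k$ points. If it ends with fewer than $2k$ points, it spans $\X$ and we output it.

Otherwise these points form an integer matrix $A$ with $\det(AA^\top)\ge1$. Its singular values satisfy $s_1\le d\Gamma$ and $s_1^ks_{k+1}^k\ge1$. Some unit vector $w\perp V^*$ has $\norm{Aw}\ge s_{k+1}\ge1/(d\Gamma)$. So some point is at distance at least $1/(d^2\Gamma)$ from $V^*$. Since $N\le n(d\Gamma)^p$, we get $N\le n(d^3\Gamma^2)^p\,\OPT$. Apply Theorem~\ref{thm:main} with accuracy $\eps/2$ and $\delta=\eps/(2n(d^3\Gamma^2)^p)$.
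\end{proof}

\begin{corollary}\label{cor:DP}
For real inputs and $\gamma\in(0,1)$, the guarantee~\eqref{eq:DP} holds, even for $\err_{p,k}$, with $O(k\gamma^{-q}\log(2/\gamma))$ points. They are selected in one pass and polynomial time, storing $\tilde O(k/\gamma^q)$ vectors.
\end{corollary}
\begin{proof}
Let $\eps=\gamma/3$ and $\delta=\eps^p$. Take the union of $O(\log(2/\gamma))$ parallel runs, so that all fail with probability at most $\delta$. The error never exceeds $N$, so its expectation is at most $(1+\eps)\OPT+2\eps^pN$. Take $p$-th roots and use $\OPT\le N$.
\end{proof}

To reach the optimal size for $p>2$, we use part (a) of Lemma~\ref{lem:step} in place of part (b). The one-pass version relies on known strong coresets.

\begin{proposition}[\cite{CMM17} for $p=2$; {\cite[Theorems~1.3 and~1.4]{WY25}}; {\cite[Theorem~1.2]{LMW26}}]\label{prop:coreset}
For $\xi,\beta\in(0,1/2)$, one can compute in polynomial time $k^q(\xi^{-1}\log(k/\beta))^{O(1)}$ rescaled input points that, with probability at least $1-\beta$, preserve $\err_p(\X,V)$ within a factor $1\pm\xi$ for all $V$ with $\dim V\le k$. For $p>2$, the size can be taken to be $k^{p/2}\xi^{-2}(\log(k/(\xi\beta)))^{O(1)}$.
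\end{proposition}

\begin{theorem}\label{thm:optimal}
For every $p\in[1,\infty)$, $k\ge1$, $\eps\in(0,1)$ and $\X\subseteq\R^d$, there is a subset $S\subseteq\X$ with
\[
|S|=O(k/\eps)\qquad\text{and}\qquad\err_{p,k}(\X,S)\le(1+\eps)\OPT .
\]
Given $n$, such a subset can be selected in one pass with probability at least $0.9$, storing $k^q(\eps^{-1}\log n)^{O(1)}$ vectors. For $p>2$ the memory is $k^{p/2}\eps^{-2}(\log(n/\eps))^{O(1)}$ vectors. For $p\le2$ the running time is polynomial.
\end{theorem}
\begin{proof}
If $\X$ has rank less than $m=400k$, take a basis. Otherwise $\OPT>0$, and Lemma~\ref{lem:walk} with $\Y=\X$ and $V=V^*$ gives a set $S$ of $m$ points with $\err_p(\X,S)\le2^{p+1}\OPT$. By~\eqref{eq:compare}, $H\le C\,\OPT$ for this set and all its supersets.

Repeatedly add the point with the largest $\Delta_j$, and let $\Psi_s$ be the potential after $s$ additions. Lemma~\ref{lem:step}(a) gives $\Psi_{s+1}\le\Psi_s-c\Psi_s^2/(k\,\OPT)$. So, while the potential is positive,
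\[
\frac1{\Psi_{s+1}}\ge\frac1{\Psi_s}+\frac c{k\,\OPT}.
\]
Hence $\Psi_s\le Ck\,\OPT/s$. By Lemma~\ref{lem:potential}(a), $s=O(k/\eps)$ additions suffice.

For the one-pass claim, use the standard merge-and-reduce scheme. Apply Proposition~\ref{prop:coreset} at the nodes of a balanced binary tree over the stream, with $\xi=c\eps/\log n$ and $\beta=1/(100n)$. Only $O(\log n)$ coresets are stored at a time. With probability at least $0.98$, the root is a $(1\pm\eps/10)$ strong coreset $\X'$. The first part, applied to $\X'$, gives $O(k/\eps)$ points whose span contains a $(1+\eps/10)$-optimal subspace for $\X'$. Exhaustive search over subsets of $\X'$ of this size, and over a fine enough net of subspaces in each span, finds a $(1+\eps/5)$-optimal one. That subspace is $(1+\eps)$-optimal for $\X$, and rescaling points does not change their span.

For $p\le2$ the search is unnecessary. If $\X'$ has rank less than $m$, output a basis. Otherwise run the walk of Lemma~\ref{lem:walk} on $\X'$ to get $T$, and then run step~3 from $T$ with $g_i=d(x_i,\spn T)^p$. The proof of Lemma~\ref{lem:rate} applies with $U$ equal to the optimum of $\X'$, $\alpha=2^{p+1}$ and accuracy $\eps/5$. Here $q=1$, so the output has $O(k/\eps)$ points.
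\end{proof}

For $p>2$, the memory of Theorem~\ref{thm:main} has exponent $p/2$ on $1/\eps$, and that of Theorem~\ref{thm:optimal} has it on $k$. The last theorem shows that such an exponent cannot be avoided altogether. The algorithm may store any side information, but may output only points it has kept since they arrived.

\begin{theorem}\label{thm:lower}
Let $p>2$ and $\eps\in(0,1)$. Suppose a one-pass algorithm achieves $\err_{p,k}(\X,S)\le(1+\eps)\OPT$ with probability at least $2/3$ on every input. Then on some input it keeps $\Omega(\min\{k,1/\eps\}^{p/2})$ points.
\end{theorem}
\begin{proof}
Let $s=\lfloor(c_0\min\{k,1/\eps\})^{p/2}\rfloor$ for a small constant $c_0\le1$. We may assume $s\ge1$. Put $\beta=s^{-1/p}$, so that $\eps/c_0\le\beta^2\le1$.

\emph{The input.} By Chevet's inequality~\cite[Section~8.7]{Ver18}, a $2s\times(k+1)$ standard Gaussian matrix $A$ satisfies $\E\max_{\norm w=1}\norm{Aw}_p\le C(s^{1/p}+\sqrt k)\le C\sqrt k$. With probability at least $1/2$, at least $s$ of its rows have norm at least $\sqrt k/10$. Normalizing such rows in a suitable outcome gives unit vectors $v_1,\dots,v_s\in\R^{k+1}$ with $\sum_j|\ip{v_j}w|^p\le C\norm w^p$ for all $w$. Let $b_1,\dots,b_s$ be orthonormal and orthogonal to $\R^{k+1}$. The stream begins with the points $x_j=v_j+\beta b_j$.

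Pick $J$ uniformly from $\{1,\dots,s\}$. Let $F\subset\R^{k+1}$ be a $k$-dimensional subspace at angle $\pi/4$ to $v_J$. Since $s\beta^p=1$, we have $\sum_jd(x_j,F)^p\le C_1$ for a constant $C_1$. Put $\Lambda=10(2C_1)^{1/p}$. The stream ends with a finite set $\mathcal Z\subset F$ such that
\[
\Lambda^p\norm{P_Fw}^p\le\sum_{z\in\mathcal Z}|\ip zw|^p\le2\Lambda^p\norm{P_Fw}^p\qquad\text{for all }w .
\]
Such a set is obtained by discretizing the uniform measure on the unit sphere of $F$ and rescaling. The full input has $\OPT\le C_1$ and $\sum_{x\in\X}|\ip xw|^p\le C\norm w^p$ for all $w$.

\emph{The point $x_J$ is needed.} All other points are orthogonal to $b_J$. So it suffices to show that every $V\perp b_J$ with $\dim V\le k$ has $E:=\err_p(\X,V)>(1+\eps)\OPT$. We may assume $E\le2C_1$.

For a unit vector $w\perp V$, we have $\Lambda^p\norm{P_Fw}^p\le E$. Hence $\norm{P_F(I-P_V)}\le0.1$. This forces $\dim V=k$ and $\norm{P_F-P_V}\le0.1$. Since $\norm{x_J}\le\sqrt2$, both $\norm{P_Vx_J}$ and $d(x_J,V)$ are at least $1/2$.

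Let $e=P_Vx_J/\norm{P_Vx_J}$ and $0<\theta\le1/4$. Tilt $V$ to $V'=\{w+\theta\ip we b_J:w\in V\}$. Approximating $x$ by $P_Vx+\theta\ip xeb_J$ gives
\[
d(x,V')^2\le d(x,V)^2-2\theta\ip xe\ip x{b_J}+\theta^2\ip xe^2\le a_x+\theta^2\ip xe^2,
\]
where $a_{x_J}=d(x_J,V)^2-\theta\beta\ge0$ and $a_x=d(x,V)^2$ for the other points. By~\eqref{eq:power}, $\sum_xa_x^{p/2}\le E-c\theta\beta$. The triangle inequality in $\ell_{p/2}$ and the bound $E\le2C_1$ now give
\[
\OPT^{2/p}\le(E-c\theta\beta)^{2/p}+C\theta^2\le E^{2/p}-c\theta\beta+C\theta^2 .
\]
Taking $\theta$ to be a small constant times $\beta$ yields $E^{2/p}\ge\OPT^{2/p}+c\eps/c_0$, with $c$ independent of $c_0$. Since $\OPT\le C_1$, a small enough $c_0$ gives $E>(1+\eps)\OPT$.

The set kept after the first $s$ points is independent of $J$, and it contains $x_J$ with probability at least $2/3$. So its expected size is at least $2s/3$.
\end{proof}

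\section{Conclusion and open questions}\label{sec:conclusion}
The optimal subset size for $\ell_p$ subspace approximation is $\Theta(k/\eps)$ for every fixed $p\in[1,\infty)$, and it is attainable in one pass. Memory nearly linear in $k$ also suffices for every $p$. For $p\le2$, a single polynomial-time algorithm achieves both. For $p>2$ we do not know whether $O(k/\eps)$ points can be found in polynomial time, or with memory nearly linear in $k$. Theorem~\ref{thm:lower} with $k=\lceil1/\eps\rceil$ rules out keeping only $\tilde O(k/\eps)$ points when $p>4$. The case $2<p\le4$ remains open.

\end{document}
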